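# Differential Stability of Convex Discrete Optimal Control Problems on Networks: Effective Resistance and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the shadow prices of a discrete optimal control problem on a network react to distant changes of the parameters. The costs are convex and Lipschitz in the states, the controls are bounded, the uncontrolled linear dynamics is contractive, and the parameters enter the state equations additively and are Gaussian. Neither differentiability nor strong convexity is assumed. We bound the expected volume swept by $m$ shadow prices, when $m$ other parameters vary, in terms of the effective resistance between the two groups in the space–time graph. It follows that, in a network of $|S|$ subsystems, at most $O(|S|/\ell)$ prices can be moved independently across a time lag $\ell$. For subsystems on a line, the expected response of one price to one parameter decays at least like a power of the distance, uniformly in the size of the problem. For subsystems on a planar grid and weak noise, we construct piecewise linear problems for which this decay fails and the order $|S|/\ell$ is attained. Thus two is the critical space–time dimension for the decay of sensitivity in this class.

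**Keywords** Parametric discrete optimal control problems · Optimal value functions · Nondifferentiable costs · Decay of sensitivity · Effective resistance

**Mathematics Subject Classification** 49K40 · 90C31 · 90C25 · 93C55 · 60K35

## 1 Introduction

Many discrete optimal control problems describe subsystems that exchange goods or energy with their neighbors. Inventory control at several locations is a typical case. The subgradients of the optimal value function with respect to the local supplies are the shadow prices of the system. Decomposition and decentralized pricing rely on these prices being insensitive to remote data.

The subdifferential of the optimal value function has been described through adjoint equations by Kien et al. [13], Chieu and Yao [2], and Toan and Yao [23]. An, Huong and Xu [1] treated nondifferentiable costs. In the convex case they also showed that the optimal value function is convex and locally Lipschitzian. These results concern one parameter value. They do not say how a price at one place and time depends on a parameter at another.

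That question has been answered for regular problems. Na and Anitescu [18] and Shin, Anitescu and Zavala [21] proved exponential decay of sensitivity under smoothness and uniform second-order and regularity conditions; see also [10, 15]. Rebeschini and Tatikonda [20] used random walks to study smooth, strongly convex network flows. Such conditions exclude piecewise linear costs, for which pointwise decay is false (Example 1).

Random data can restore decay. This is known for certain decision networks with finite action sets [9] and for smooth randomly forced Lagrangian systems [12]. In the random field Ising model, the influence of the boundary decays exponentially in dimension two [6] and persists in dimension three [7, 11]. The two-dimensional theorem uses the monotonicity of that model. For general spin systems, Dario, Harel and Peled [5] control spatial averages.

Starting from the convex case of [1], we ask what decay follows from convexity and noise alone, and how it depends on the network. Under assumptions (A1)–(A3) below, we consider the expected fraction $F$ of their a priori range that $m$ prices sweep when $m$ other parameters vary by one standard deviation. On every graph of bounded in-degree we prove
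$$F\le \exp\big(-c\,m\min\{m\rho/\kappa,\ 1+\rho\}\big)$$
(Theorem 3). Here $\rho$ is the effective resistance between the two groups, and $\kappa$ depends only on the local state dimension and the ratio of control size to noise. The costs do not enter the right-hand side. For control problems we obtain the bound $O(|S|/\ell)$ and the power law on a line (Theorem 4). Theorem 5 shows that on planar grids, for weak noise, the first is attained and the second fails. We know of no earlier bound of this kind for general convex costs.

The upper estimates come from multiplying the local dual costs by two reciprocal families of weights. This preserves convexity, and a Cauchy–Schwarz inequality for determinants compares the three resulting problems. The argument borrows from the change of variables of Kunz and Souillard [14], the exponential weights of Combes and Thomas [3], and the deformations of McBryan and Spencer [17] and Pfister [19]. The lower estimate adapts arguments of Ding and Zhuang [7] and of Fisher, Fröhlich and Spencer [8] to an inhomogeneous geometry.

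Section 2 formulates the problem. Section 3 treats smooth dual problems, and Section 4 derives the estimates for nondifferentiable costs on graphs. Section 5 is devoted to control problems. Two examples and concluding remarks follow in Sections 6 and 7.

Throughout, $|\cdot|$ denotes the Euclidean norm or the cardinality of a set, $\|\cdot\|$ the operator norm, and $\mathbb E$ the expectation. For a matrix $M$, the submatrix with rows $I$ and columns $J$ is $M_{I,J}$. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $S$ be a finite set of subsystems with a reflexive, symmetric neighbor relation $\sim$. Each subsystem has at most $\nu$ neighbors, itself included. Given parameters $w_k^s\in\mathbb R^d$, we minimize
$$\sum_{k=0}^{N-1}\sum_{s\in S}h_k^s(x_k^s,u_k^s)+\sum_{s\in S}h_N^s(x_N^s) \tag{2.1}$$
subject to the state equations in $\mathbb R^d$
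$$x_{k+1}^s=\sum_{s'\sim s}\big(A_k^{ss'}x_k^{s'}+B_k^{ss'}u_k^{s'}\big)+w_k^s, \tag{2.2}$$
the initial condition
$$x_0=\bar x_0, \tag{2.3}$$
and the control constraints
$$u_k^s\in\Omega_k^s. \tag{2.4}$$
This is the problem of [1], with a network structure and additive parameters. Its optimal value is denoted by $V(w)$.

We rewrite it on a graph. Let $(\mathcal N,\mathcal E)$ be a finite directed graph without loops or repeated arcs, with in-degrees at most $\nu$. For $w\in W:=(\mathbb R^d)^{\mathcal N}$, put
$$V(w)=\inf\Big\{\sum_{i}h_i(x_i,u_i)\ \Big|\ x_j=\!\!\sum_{(i,j)\in\mathcal E}\!\!(A_{ji}x_i+B_{ji}u_i)+w_j,\ \ u_j\in\Omega_j\ \ (j\in\mathcal N)\Big\}. \tag{2.5}$$
Problem (2.1)–(2.4) has this form on the *space–time graph*, whose nodes are the pairs $(s,k)$ and whose arcs go from $(s',k)$ to $(s,k+1)$ for $s'\sim s$. The node $(s,k+1)$ carries $w_k^s$. Nodes at time $0$ receive a dummy state that affects nothing, and the constant terms coming from $\bar x_0$ are absorbed into $w_0$.

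We assume the following throughout.

**(A1)** Each $h_i$ is finite, convex, and $L_0$-Lipschitz in $x_i$, where $L_0>0$. Each $\Omega_i$ is a nonempty, bounded, convex subset of a Euclidean space, and $|B_{ji}u|\le R$ for $u\in\Omega_i$.

**(A2)** The row and column sums of $\Gamma:=(\|A_{ji}\|)_{j,i}$ are at most $\lambda<1$. Here $A_{ji}=0$ if $(i,j)\notin\mathcal E$.

**(A3)** The parameter $w$ is Gaussian, with arbitrary mean and covariance $\sigma^2\mathrm{Id}$, where $\sigma>0$.

Condition (A2) does not exclude lossless storage, since stock carried to the next period can be modeled as a control. We put
$$\kappa:=d+R^2/\sigma^2,\qquad L:=L_0/(1-\lambda).$$
The matrix $\mathrm{Id}-A$ is invertible, so the controls determine the states. Hence $V$ is finite and convex. Keeping the controls fixed and using the column sums of $\Gamma$, we see that $V$ is $L$-Lipschitz in each $w_j$.

### 2.2 Auxiliary Concepts

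Let $I$ and $J$ be two sets of $m$ scalar coordinates of $W$, carried by disjoint sets of nodes. We identify $[-\sigma,\sigma]^J$ with a subset of $W$. The *response set* is
$$P(w):=\big\{p_I\ \big|\ p\in\partial V(w+\tau),\ \tau\in[-\sigma,\sigma]^J\big\}\subset[-L,L]^I,$$
where $\partial$ is the subdifferential of convex analysis. The *response ratio* is
$$F(I,J):=(2L)^{-m}\,\mathbb E\operatorname{vol}_mP(w)\in[0,1].$$
For $m=1$, the set $P(w)$ is the interval through which one price moves when one parameter varies. For general $m$, an inequality $F(I,J)\ge\varepsilon^m$ expresses that the $m$ parameters can move the $m$ prices independently, each through a fraction of order $\varepsilon$ of its range.

For $\varphi:\mathcal N\to\mathbb R$, let $\mathcal D(\varphi):=\sum_{(i,j)\in\mathcal E}(\varphi_i-\varphi_j)^2$. We call $\varphi$ a *potential of height* $\Lambda$ if it equals $\Lambda$ on the nodes of $I$ and $0$ on the nodes of $J$. The *effective resistance* $\rho=\rho(I,J)$ is defined by letting $1/\rho$ be the least value of $\mathcal D$ among potentials of height $1$.

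We use four known facts.

**(F1)** [16, Chaps. 2–3] If $\rho<\infty$, there is a minimizing potential with $|\varphi_i-\varphi_j|\le\min\{1,1/\rho\}$ on every arc. If $\Pi_1,\dots,\Pi_n$ are disjoint sets of arcs, each separating the nodes of $I$ from those of $J$, then $\rho\ge\sum_l1/|\Pi_l|$.

**(F2)** [4, Chap. 8] If uniformly Lipschitz maps between Euclidean spaces of equal dimension converge locally uniformly, their Jacobian determinants converge weakly\* in $L^\infty$.

**(F3)** If $w$ satisfies (A3) and $f$ is $K$-Lipschitz, then $\operatorname{Var}f(w)\le K^2\sigma^2$ and $\mathbb P(|f(w)-\mathbb Ef(w)|\ge t)\le2e^{-t^2/(2K^2\sigma^2)}$.

**(F4)** (Talagrand's comparison inequality [24, Sect. 8.6].) Let $(X_U)$ and $(Y_U)$ be finite families of centered random variables, the second one jointly Gaussian. Suppose that
$$\mathbb P(|X_U-X_{U'}|\ge t)\le2\exp\big(-t^2/(2\mathbb E(Y_U-Y_{U'})^2)\big)$$
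for all $U\ne U'$ and $t>0$. Then $\mathbb E\max X_U\le C\,\mathbb E\max Y_U$ with an absolute constant $C$.

## 3 Parametric Optimization Problems with Smooth Duals

Write $\nabla_j$ for the gradient in $p_j\in\mathbb R^d$. A family $(H_i)_{i\in\mathcal N}$ of convex $C^2$ functions on $W$ is called *regular* if the following conditions hold.

- The sum $H:=\sum_iH_i$ is strongly convex.
- $H_i$ depends only on $p_i$ and on the $p_j$ with $(i,j)\in\mathcal E$.
- $|\nabla_jH_i+A_{ji}\nabla_iH_i|\le R$ for every $(i,j)\in\mathcal E$.

For $\varphi:\mathcal N\to\mathbb R$, define $\Phi^\pm:W\to W$ by
$$\Phi_j^\pm(p):=e^{\mp\varphi_j}\,\nabla_j\Big(\sum_ie^{\pm\varphi_i}H_i\Big)(p).$$
To first order in $\varphi$, these maps move $\nabla H$ in opposite directions. The next lemma shows that their combined effect on a Gaussian density is of second order.

**Lemma 1** *There are $\delta,C>0$, depending only on $\nu$ and $\lambda$, with the following property. Let $(H_i)$ be regular, let $|\varphi_i-\varphi_j|\le\delta$ on every arc, and let $\gamma$ be a Gaussian density with covariance $\sigma^2\mathrm{Id}$. Then there are Gaussian densities $\gamma_\pm$, with independent coordinates of variance at least $\sigma^2$, such that*
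$$\gamma(\nabla H(p))\le e^{C\kappa\mathcal D(\varphi)}\big[\gamma_+(\Phi^+(p))\,\gamma_-(\Phi^-(p))\big]^{1/2},\qquad p\in W. \tag{3.1}$$

*Proof* Put $w=\nabla H(p)$ and $x_i=\nabla_iH_i(p)$. For $(i,j)\in\mathcal E$, put $y_{ji}=-\nabla_jH_i(p)-A_{ji}x_i$. Then $|y_{ji}|\le R$ and
$$w_j=x_j-\sum_i(A_{ji}x_i+y_{ji}).$$
Let $\bar w$ be the mean of $\gamma$, and set
$$w'=w-\bar w,\qquad x'=x-(\mathrm{Id}-A)^{-1}\bar w,\qquad f_{ji}=A_{ji}x_i'+y_{ji}.$$
With $\delta_{ji}=\varphi_i-\varphi_j$, we have
$$\Phi_j^\pm(p)=\bar w_j^\pm+w_j'\mp\alpha_j-\beta_j,\qquad \alpha_j=\sum_i(\sinh\delta_{ji})f_{ji},\quad \beta_j=\sum_i(\cosh\delta_{ji}-1)f_{ji}.$$
The sums run over the arcs entering $j$, and the vectors $\bar w^\pm$ do not depend on $p$.

Let $e_j=\sum_i\delta_{ji}^2$ and $f_j=\max_i|f_{ji}|$, with $f_j=0$ if no arc enters $j$. For $\delta\le1$ we have $e_j\le\nu$, $|\alpha_j|^2\le2\nu e_jf_j^2$ and $|\beta_j|\le e_jf_j$. Therefore
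$$\tfrac12\sum_\pm|\Phi_j^\pm-\bar w_j^\pm|^2=|w_j'-\beta_j|^2+|\alpha_j|^2\le|w_j'|^2+E_j, \tag{3.2}$$
where $E_j:=e_j\big(|w_j'|^2+(1+3\nu)f_j^2\big)$.

Next,
$$|x_j'|\le\sum_i\Gamma_{ji}|x_i'|+|w_j'|+\nu R,\qquad f_j\le R+\sum_i\Gamma_{ji}|x_i'|.$$
The matrix $\tilde\Gamma=\sum_{n\ge1}\Gamma^n$ has row and column sums at most $\lambda/(1-\lambda)$. Iteration and the Cauchy–Schwarz inequality give $f_j^2\le C\big(R^2+\sum_i\tilde\Gamma_{ji}|w_i'|^2\big)$. Consequently,
$$\sum_jE_j\le CR^2\mathcal D(\varphi)+\sum_i\eta_i|w_i'|^2,\qquad \eta_i:=e_i+C\sum_je_j\tilde\Gamma_{ji}. \tag{3.3}$$
Here $\sum_i\eta_i\le C\mathcal D(\varphi)$ and $\eta_i\le C\delta^2$. Choose $\delta$ so that $\eta_i\le1/2$.

Let $\gamma_\pm$ have mean $\bar w^\pm$ and variance $\sigma^2/(1-\eta_j)$ in the coordinates of node $j$. By (3.2) and (3.3),
$$\tfrac12\sum_\pm\sum_j(1-\eta_j)|\Phi_j^\pm-\bar w_j^\pm|^2\le|w'|^2+CR^2\mathcal D(\varphi).$$
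The normalizing constants of $\gamma_\pm$ and $\gamma$ differ by the factor $\prod_j(1-\eta_j)^{d/2}\ge e^{-Cd\mathcal D(\varphi)}$. This proves (3.1). □

We can now estimate an off-diagonal minor of the Hessian of the conjugate function $H^*$. The bound does not involve the curvature of $H$.

**Theorem 1** *Under the assumptions of Lemma 1, let $\varphi$ be a potential of height $\Lambda$. For $L'>0$, let $E$ be the set on which all partial derivatives of $H^*$ lie in $[-L',L']$. Then*
$$\int_E\big|\det(\nabla^2H^*(w))_{I,J}\big|\,\gamma(w)\,dw\le\Big(\frac{2L'}{\sigma\sqrt{2\pi}}\Big)^m\exp\Big(-\frac{m\Lambda}2+C\kappa\mathcal D(\varphi)\Big). \tag{3.4}$$

*Proof* Put $M=\nabla^2H(p)$ and $M^\pm=\sum_ie^{\pm\varphi_i}\nabla^2H_i(p)$. These matrices are positive definite. The map $\nabla H$ is a diffeomorphism, and $\nabla^2H^*(\nabla H(p))=M^{-1}$. Jacobi's identity for complementary minors gives
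$$|\det(M^{-1})_{I,J}|\det M=|\det M_{J^c,I^c}|.$$
Thus the left side of (3.4) equals
$$\int_K|\det M_{J^c,I^c}|\,\gamma(\nabla H(p))\,dp, \tag{3.5}$$
where $K$ is the cube on which all coordinates of $p$ lie in $[-L',L']$.

Form a matrix $X$ by stacking, over $i\in\mathcal N$, the columns $I^c$ of $e^{\varphi_i/2}(\nabla^2H_i)^{1/2}$. Form $Y$ in the same way from the columns $J^c$ of $e^{-\varphi_i/2}(\nabla^2H_i)^{1/2}$. Then $Y^TX=M_{J^c,I^c}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality yield
$$(\det M_{J^c,I^c})^2\le\det(X^TX)\det(Y^TY)=\det M^+_{I^c,I^c}\ \det M^-_{J^c,J^c}.$$

The matrix $D\Phi^\pm$ is obtained from $M^\pm$ by multiplying the rows of node $j$ by $e^{\mp\varphi_j}$. Hence
$$D_+:=\det(D\Phi^+)_{I^c,I^c}=e^{m\Lambda-d\sum_j\varphi_j}\det M^+_{I^c,I^c},$$
$$D_-:=\det(D\Phi^-)_{J^c,J^c}=e^{d\sum_j\varphi_j}\det M^-_{J^c,J^c}.$$
It follows that $|\det M_{J^c,I^c}|\le e^{-m\Lambda/2}(D_+D_-)^{1/2}$. By Lemma 1 and the Cauchy–Schwarz inequality, (3.5) is at most
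$$e^{-m\Lambda/2+C\kappa\mathcal D(\varphi)}\prod_\pm\Big(\int_KD_\pm\,\gamma_\pm(\Phi^\pm)\,dp\Big)^{1/2}.$$

The function $\sum_ie^{\varphi_i}H_i$ is strongly convex in $p_{I^c}$ for fixed $p_I$. So the map $p\mapsto(p_I,\Phi^+(p)_{I^c})$ is injective, and its Jacobian is $D_+$. Moreover, $\gamma_+$ is at most $(\sigma\sqrt{2\pi})^{-m}$ times its marginal density on $I^c$. A change of variables now gives
$$\int_KD_+\gamma_+(\Phi^+)\,dp\le\Big(\frac{2L'}{\sigma\sqrt{2\pi}}\Big)^m.$$
The other integral has the same bound, with $J$ in place of $I$. □

## 4 Parametric Optimization Problems on Graphs

We return to (2.5). Its value function may be piecewise linear, in which case all changes of price occur on a null set. The response ratio records these changes, and the following proof keeps them in the limit.

**Theorem 2** *Assume (A1)–(A3), and let $\delta,C$ be as in Lemma 1. If $\varphi$ is a potential of height $\Lambda$ with $|\varphi_i-\varphi_j|\le\delta$ on every arc, then*
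$$F(I,J)\le\exp\big(-m\Lambda/2+C\kappa\mathcal D(\varphi)\big). \tag{4.1}$$

*Proof* We first approximate $V$ by conjugates of regular families. Choose a dense sequence $(w^l)$ in $W$. For each $l$, choose a feasible pair $(x^l,u^l)$ for $w^l$ whose cost is at most $V(w^l)+1/l$. Define
$$a_i^l(p)=\langle p_i,x_i^l\rangle-\sum_{j:(i,j)\in\mathcal E}\langle p_j,A_{ji}x_i^l+B_{ji}u_i^l\rangle-h_i(x_i^l,u_i^l),$$
$$H_i^n(p)=\frac1n\log\sum_{l=1}^ne^{na_i^l(p)}+\frac1{2n}\Big|p_i-\sum_{j:(i,j)\in\mathcal E}A_{ji}^Tp_j\Big|^2.$$
For an arc $(i,j)$, the vector $-\nabla_jH_i^n-A_{ji}\nabla_iH_i^n$ is a convex combination of the vectors $B_{ji}u_i^l$. Since $\mathrm{Id}-A$ is invertible, $H^n=\sum_iH_i^n$ is strongly convex. Thus $(H_i^n)$ is regular. Put $V_n=(H^n)^*$.

For $l\le n$, we have
$$H^n(p)\ge\sum_ia_i^l(p)\ge\langle p,w^l\rangle-V(w^l)-1/l.$$
Hence $V_n(w^l)\le V(w^l)+1/l$. Every $w$ is a convex combination of nearby points $w^l$ with large $l$, so $\limsup V_n(w)\le V(w)$.

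Conversely, for arbitrary indices $l(i)$, the pairs $(x_i^{l(i)},u_i^{l(i)})$ are feasible for some parameter. This gives $\sum_ia_i^{l(i)}(p)\le V^*(p)$, and therefore $\limsup H^n(p)\le V^*(p)$. Taking $p\in\partial V(w)$, we obtain $\liminf V_n(w)\ge V(w)$.

So $V_n\to V$ pointwise and, by convexity, locally uniformly. Fix $L'>L$. Comparison with difference quotients shows that, on any compact set, all partial derivatives of $V_n$ lie in $[-L',L']$ for large $n$.

Now let $\pi(z)$ be the minimizer of $V(\cdot)+\frac12|\cdot-z|^2$, and define $\pi_n$ from $V_n$ in the same way. These maps are $1$-Lipschitz, and $\pi_n\to\pi$ locally uniformly. The map $z\mapsto(\pi(z),z-\pi(z))$ is onto the graph of $\partial V$. Consequently,
$$\Psi(z,\tau):=\big(\pi(z)-\tau,\ (z-\pi(z))_I\big)$$
maps $W\times[-\sigma,\sigma]^J$ onto the closed set $\{(w,q)\mid q\in P(w)\}$. Let $\gamma$ be the density of $w$. The area formula gives
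$$\mathbb E\operatorname{vol}_mP(w)\le\iint\gamma(\pi(z)-\tau)\,|\det D\Psi|\,dz\,d\tau. \tag{4.2}$$

Define $\Psi_n$ from $\pi_n$. Since $z-\pi_n(z)=\nabla V_n(\pi_n(z))$, we have
$$|\det D\Psi_n|=\big|\det(\nabla^2V_n(\pi_n(z)))_{I,J}\big|\,\det D\pi_n(z).$$
Restrict $z$ to a fixed ball, substitute $w=\pi_n(z)$, and apply Theorem 1 to the Gaussian density $\gamma(\cdot-\tau)$. For large $n$, the integral corresponding to (4.2) is at most
$$(2\sigma)^m\Big(\frac{2L'}{\sigma\sqrt{2\pi}}\Big)^me^{-m\Lambda/2+C\kappa\mathcal D(\varphi)}\le(2L')^me^{-m\Lambda/2+C\kappa\mathcal D(\varphi)}.$$
By (F2), the uniform convergence of the weights, and weak lower semicontinuity of the $L^1$ norm, this bound passes to $\Psi$. Let the ball increase to $W$, and let $L'\downarrow L$. □

Optimizing over the potential gives the effective resistance law.

**Theorem 3** *Assume (A1)–(A3). There is $c>0$, depending only on $\nu$ and $\lambda$, such that, whenever $\rho=\rho(I,J)$ is finite,*
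$$F(I,J)\le\exp\big(-c\,m\min\{m\rho/\kappa,\ 1+\rho\}\big). \tag{4.3}$$
*In particular, $F(I,J)\le e^{-c\rho/\kappa}$ when $m=1$.*

*Proof* Put $\Lambda=c_1\min\{m\rho/\kappa,1+\rho\}$, where $c_1=\min\{\delta/2,1/(4C)\}$. Let $\varphi$ be $\Lambda$ times the minimizer in (F1). Its increments are at most
$$c_1(1+\rho)\min\{1,1/\rho\}\le\delta.$$
Also, $C\kappa\mathcal D(\varphi)=C\kappa\Lambda^2/\rho\le m\Lambda/4$. Theorem 2 gives (4.3). The last assertion follows from $\kappa\ge1$. □

*Remark 1* Fix $\varepsilon\in(e^{-c},1)$. By (4.3), the inequality $F(I,J)\ge\varepsilon^m$ forces $m\le\kappa/\rho$. So the number of prices that can be moved independently through nearly their full range is bounded by the effective conductance, multiplied by $\kappa$. The conductance can be much smaller than the size of any cut between $I$ and $J$.

## 5 Differential Stability of Parametric Discrete Optimal Control Problems

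### 5.1 Upper Estimates

**Theorem 4** *Let problem (2.1)–(2.4) satisfy (A1)–(A3). There is $c>0$, depending only on $\nu$ and $\lambda$, for which the following assertions hold.*

(i) *If $I$ consists of $m$ coordinates of $w_k$ and $J$ of $m$ coordinates of $w_{k'}$, with $|k-k'|=\ell\ge1$, then*
$$F(I,J)\le\exp\Big(-\frac{c\,m^2\ell}{\kappa|S|}\Big). \tag{5.1}$$
*Thus $F(I,J)\ge\varepsilon^m$ implies $m\le c^{-1}\kappa\log(1/\varepsilon)\,|S|/\ell$.*

(ii) *Suppose that $S\subset\mathbb Z$ and that $s\sim s'$ implies $|s-s'|\le1$. Let $I$ be one coordinate of $w_k^s$ and $J$ one coordinate of $w_{k'}^{s'}$. If $\ell=\max\{|k-k'|,|s-s'|\}\ge1$, then*
$$F(I,J)\le(1+\ell)^{-c/\kappa}, \tag{5.2}$$
*whatever the values of $N$ and $|S|$.*

*Proof* (i) Let $\varphi$ depend only on time. Take it affine between the two layers, with slope of absolute value $\theta=c_1m/(\kappa|S|)$, and constant outside them. Since $m\le d|S|$, we have $\theta\le c_1$. Moreover, $\Lambda=\theta\ell$ and $\mathcal D(\varphi)\le\nu|S|\ell\theta^2$. For $c_1=\min\{\delta,1/(4C\nu)\}$, the exponent in (4.1) is at most $-m\theta\ell/4$.

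(ii) For $0\le n<\ell$, consider the arcs joining nodes at maximum-norm distances $n$ and $n+1$ from the node of $I$. These sets are disjoint, each separates $I$ from $J$, and the $n$th has at most $48(n+1)$ elements. By (F1), $\rho\ge\frac1{48}\log(1+\ell)$, and Theorem 3 applies. If $\rho=\infty$, Theorem 2 with potentials of zero energy gives $F(I,J)=0$. □

*Remark 2* Since the parameters enter only through (2.2), every element of $\partial V(w)$ is an adjoint sequence in the sense of [1, Thm. 10]. For differentiable costs the converse also holds there. Theorem 4 then measures how the solutions of that adjoint system move with $w$.

*Remark 3* The estimates of [18, 21] are pointwise and exponential, but need second-order regularity. Theorem 4 holds in expectation and needs none. Unlike [6], assertion (ii) allows vector states, data varying in space and time, and interactions without monotonicity. It concerns one prescribed parameter rather than the worst boundary condition, so it does not contain the results of [5, 6].

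### 5.2 Lower Estimates

The situation changes when the subsystems lie on a planar grid.

**Theorem 5** *There are absolute constants $\sigma_0,\varepsilon_0>0$ with the following property. Let $r\ge2$ be a power of two, $\ell=r^2+2r-3$, and $N\ge\ell+2r$. Let $S\subset\mathbb Z^2$ be finite, carry the nearest-neighbor relation, and contain $m$ disjoint squares of $r\times r$ points.*

*Then there are a problem (2.1)–(2.4) and sets $I,J$ of $m$ coordinates of $w_0,w_\ell$, respectively, such that:*

(i) *the costs are piecewise linear, and (A1)–(A2) hold with $d=1$, $\lambda=0$, and $R=L=1$;*

(ii) *for centered Gaussian $w$ with $0<\sigma\le\sigma_0$, one has $F(I,J)\ge\varepsilon_0^m$.*

For $m=1$ and $r\to\infty$, this excludes every uniform decay estimate on planar grids. If the squares tile $S$, then $m=|S|/r^2\ge|S|/\ell$. So, for fixed $\sigma\le\sigma_0$, the order $|S|/\ell$ in Theorem 4(i) is exact.

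The construction spreads a load at one node over a cross-section of about $\ell$ nodes, transports it, and concentrates it again. Consider lattice cubes $Q_0,\dots,Q_{i_*}\subset\mathbb Z^3$ whose side lengths $r_i$ are
$$1,2,4,\dots,r/2,\ \underbrace{r,\dots,r}_{r\text{ times}},\ r/2,\dots,4,2,1.$$
They are stacked consecutively along the third axis, starting at the origin, and $Q_i$ has base $\{0,\dots,r_i-1\}^2$. Let $T$ be their union, with all lattice edges between its points. The first and last cubes are the points $a=(0,0,0)$ and $b=(0,0,\ell)$.

Put $\omega_v=r_i^{-2}$ for $v\in Q_i$, and $c_e=\min\{\omega_v,\omega_{v'}\}$ for an edge $e=vv'$. Then
$$\omega_a=\omega_b=1,\qquad\sum_v\omega_v^2=\sum_i1/r_i\le5. \tag{5.3}$$
A *cut* is a set $U\subset T$ such that $b\in U$, $a\notin U$, and both $U$ and $T\setminus U$ are connected. Let $\partial U$ be its edge boundary, and put $c(U)=\sum_{e\in\partial U}c_e$. All constants in the rest of this section are absolute.

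**Lemma 2** *There is $c_0>0$ such that $c(U)\ge c_0$ for every cut. If $(z_v)$ are independent standard normal variables, then*
$$\mathbb E\max_U\frac1{c(U)}\Big|\sum_{v\in U}\omega_vz_v\Big|\le C. \tag{5.4}$$

*Proof* *Step 1: densities.* For a lattice box $q\subset T$, let $f_q=|U\cap q|/|q|$. Let $n_q$ be the number of edges of $\partial U$ with both ends in $q$.

Suppose that each side of $q$ is $h$ or $2h$. Join each pair of its points by three axis-parallel segments, taken in a fixed order. Each edge is used by at most $Ch^4$ of these paths, so $f_q(1-f_q)\le Cn_q/h^2$. Hence
$$|f_{q'}-f_q|\le C\min\{1,n_q/h^2\}\qquad\text{if }q'\subset q,\ |q'|\ge|q|/8. \tag{5.5}$$

Let $n_i$ count the edges of $\partial U$ with both ends in $Q_{i-1}\cup Q_i\cup Q_{i+1}$, where nonexistent cubes are omitted. Then $\sum_in_i/r_i^2\le12c(U)$. For two consecutive cubes, apply (5.5) to the larger one, and to the box formed by the smaller one and the adjoining subcube of the same size. This gives $|f_{Q_{i+1}}-f_{Q_i}|\le Cn_i/r_i^2$. Therefore
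$$1\le\sum_i|f_{Q_{i+1}}-f_{Q_i}|\le Cc(U), \tag{5.6}$$
which proves the first assertion.

*Step 2: covering the boundary by walks.* Call two edges adjacent if they are sides of one unit square of $T$. We recall why $\partial U$ is connected for this relation (cf. [22]). Suppose that it splits into nonempty sets $\Pi_1,\Pi_2$ with no square meeting both. Then every square contains an even number of edges of $\Pi_1$. So does every cycle, since the cubical complex of $T$ is simply connected. But $U$ and $T\setminus U$ are connected, so some cycle contains exactly one edge of each of $\Pi_1,\Pi_2$. This is a contradiction.

Among the edges counted by $n_i$, consider a connected component containing an edge inside $Q_i$. It has at least $cr_i$ edges. Indeed, if it is all of $\partial U$, this follows from $c(U)\ge c_0$ and $c_e\le4/r_i^2$. Otherwise it must extend across $Q_{i-1}$ or $Q_{i+1}$.

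By a *walk* we mean a sequence of lattice points with steps of maximum norm at most one. Represent each edge by its endpoint with the smaller coordinate sum. Traverse a spanning tree of each of the above components, and divide the traversal into pieces. We find that the edges of $\partial U$ inside $Q_i$ are visited by at most $Cn_i/r_i$ walks of $r_i$ steps each.

*Step 3: one cube.* Write $z(q)=\sum_{v\in q}z_v$. For a dyadic subcube $q\subset Q_i$ of side $2^t$, $t\ge1$, let $\xi_q$ be the largest value of $|z(q')|/|q'|^{1/2}$ over its eight children $q'$. On $Q_i$,
$$\mathbf 1_U-f_{Q_i}=\sum_q\sum_{q'}(f_{q'}-f_q)\mathbf 1_{q'}.$$
So (5.5) yields
$$|z(U\cap Q_i)-f_{Q_i}z(Q_i)|\le C\sum_t2^{3t/2}\sum_{q\text{ of side }2^t}\min\{1,n_q4^{-t}\}\,\xi_q. \tag{5.7}$$

Choose $C_1$ so large that $\zeta_q:=(\xi_q-C_1\sqrt t)_+$ satisfies $\mathbb Ee^{\zeta_q}\le1+32^{-t}$ for every $t$. For fixed $t$, these variables are independent. Let $K_t$ be the maximum, over all walks of $r_i$ steps, of the sum of $\zeta_q$ over the dyadic subcubes of $Q_i$ of side $2^t$ that the walk meets. The series $\sum_t2^{-t/2}\sqrt t$ converges. By Step 2, the right side of (5.7) is therefore at most
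$$Cn_i\Big(1+\frac1{r_i}\sum_t2^{3t/2}K_t\Big). \tag{5.8}$$

Suppose first that $4^t\le r_i$. Extend the dyadic grid of $Q_i$ to $\mathbb Z^3$, and use blocks of side $4^t$. Record the block occupied by a walk every $4^t$ steps. The recorded blocks and their neighbors cover the walk, and there are at most $Cr_i4^{-t}$ of them. For walks meeting $Q_i$, there are at most $r_i^3\exp(Cr_i4^{-t})$ possible records. Each block contains $8^t$ cubes of side $2^t$. Summing exponential moments over the records gives
$$\mathbb Ee^{K_t}\le r_i^3\exp(Cr_i4^{-t}).$$
Hence $K_t\le Cr_i4^{-t}+4\log r_i+K_t'$, where $K_t'\ge0$ and $\mathbb EK_t'\le1/r_i$.

If $4^t>r_i$, summing over all subcubes gives $\mathbb EK_t\le r_i^3\,2^{-8t}$.

Insert these bounds into (5.8). We obtain variables $\Xi_i\ge0$, not depending on $U$, such that
$$|z(U\cap Q_i)-f_{Q_i}z(Q_i)|\le(C+\Xi_i)n_i,\qquad\mathbb E\Xi_i\le C/r_i. \tag{5.9}$$

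*Step 4: summation.* Multiply (5.9) by $r_i^{-2}$ and sum over $i$. The result is at most $12c(U)(C+\sum_i\Xi_i)$, and $\mathbb E\sum_i\Xi_i\le C$ by (5.3). Since $f_{Q_0}=0$, summation by parts and (5.6) give
$$\Big|\sum_if_{Q_i}r_i^{-2}z(Q_i)\Big|\le Cc(U)\max_j\Big|\sum_{i\ge j}r_i^{-2}z(Q_i)\Big|.$$
The last maximum has expectation at most $2\sqrt5$, by Doob's inequality and (5.3). This proves (5.4). □

For signs $\epsilon,\epsilon'$, define
$$G_{\epsilon\epsilon'}(w):=\max\Big\{\sum_{v\ne a,b}\omega_vq_vw_v-\sum_{e=vv'}c_e|q_v-q_{v'}|\ \Big|\ q\in\{\pm1\}^T,\ q_a=\epsilon,\ q_b=\epsilon'\Big\}.$$
Up to sign, this is the ground state energy of an inhomogeneous random field Ising model. The next proof uses the device of Ding and Zhuang [7], which reverses spins and fields together.

**Lemma 3** *If $w$ is centered Gaussian with covariance $\sigma^2\mathrm{Id}$ and $\sigma$ is below an absolute constant, then $\mathbb E(G_{++}-G_{+-})\ge c_0/2$.*

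*Proof* Let $q$ attain $G_{+-}(w)$, and let $Z$ be the component of $b$ in $\{q=-1\}$. Let $U$ be the complement of the component of $a$ in $T\setminus Z$. Then $U$ is a cut, and $q$ takes opposite values at the ends of each edge of $\partial U$.

Write $w^U$ for $w$ with its signs reversed on $U$. Reversing both $q$ and $w$ on $U$ gives $G_{++}(w^U)\ge G_{+-}(w)+2c(U)$. Put $X_U=G_{++}(w^U)-G_{++}(w)$. We have shown that
$$G_{++}(w)-G_{+-}(w)\ge c_0-\max_U\big(X_U-c(U)\big)_+. \tag{5.10}$$

Each $X_U$ is centered. For two cuts $U,U'$, condition on the coordinates outside their symmetric difference $U\triangle U'$. Then $X_U-X_{U'}$ is an odd function of the remaining coordinates, with Lipschitz constant at most $2(\sum_{U\triangle U'}\omega_v^2)^{1/2}$. By (F3), the hypothesis of (F4) holds with $Y_U=2\sigma\sum_{v\in U}\omega_vz_v$.

Let $Z_n=\max\{X_U\mid c(U)\le n\}$, whenever this set is nonempty. Lemma 2 and (F4) give $\mathbb EZ_n\le C\sigma n\le n/4$ for small $\sigma$. By (F3) and (5.3), $\operatorname{Var}Z_n\le20\sigma^2$. Since $(x-n/4)_+\le x^2/n$, it follows that
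$$\mathbb E(Z_n-n/2)_+\le20\sigma^2/n.$$
Every cut satisfies $n/2<c(U)\le n$ for some $n=2^jc_0$ with $j\ge0$. Summing over these values, we see that the maximum in (5.10) has expectation at most $40\sigma^2/c_0$. This is at most $c_0/2$ for small $\sigma$. □

*Proof of Theorem 5* Consider one of the squares, with lower corner $s_0$. Map $T$ injectively into the space–time graph by
$$v\mapsto\big(s_0+(v_1,v_2),\ 1+v_1+v_2+v_3\big).$$
Orient each edge of $T$ in the positive coordinate direction. It then becomes an arc, and all times lie between $1$ and $N-1$. The nodes $a,b$ carry the parameters $w_0^{s_0},w_\ell^{s_0}$.

For each edge $e$ from $v$ to $v'$, give $v$ a control $u_e\in[-1,1]$ that adds $c_eu_e/\omega_{v'}$ to the state of $v'$. Take $A=0$ and
$$h_v=\Big|\omega_vx_v-\sum_{e\text{ leaving }v}c_eu_e\Big|.$$
Do this for all $m$ squares, and give the other nodes zero costs and trivial controls. Then (i) holds. Let $I$ and $J$ consist of the copies of $a$ and $b$.

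The copies of $T$ do not interact, and their parameters are independent. So $F(I,J)$ is the product of their response ratios, and we may assume $m=1$. By the minimax theorem,
$$V(w)=\max_{q\in[-1,1]^T}\Big(\sum_v\omega_vq_vw_v-\sum_{e=vv'}c_e|q_v-q_{v'}|\Big).$$
The objective at $q$ is the average of its values at $\operatorname{sign}(q-\theta)$ over $\theta\in(-1,1)$. Thus the maximum may be restricted to $\{\pm1\}^T$.

Write $G_{\epsilon\epsilon'}=g_0+g_1\epsilon+g_2\epsilon'+g_3\epsilon\epsilon'$ and put $\alpha=g_1+w_a$. Then
$$V(w)=g_0+\max_{\epsilon,\epsilon'}\big(\alpha\epsilon+(g_2+w_b)\epsilon'+g_3\epsilon\epsilon'\big). \tag{5.11}$$
The functions $g_i$ do not depend on $w_a,w_b$, and they are $\sqrt5$-Lipschitz. The symmetry $G_{\epsilon\epsilon'}(-w)=G_{-\epsilon,-\epsilon'}(w)$ and Lemma 3 give
$$\mathbb Eg_1=\mathbb Eg_2=0,\qquad\mathbb Eg_3=\tfrac12\mathbb E(G_{++}-G_{+-})\ge c_0/4.$$
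Choose $\sigma_0\le c_0/80$ small enough for Lemma 3. By (F3) and Chebyshev's inequality, the event
$$|\alpha|\le10\sigma,\qquad|g_2|\le10\sigma,\qquad g_3\ge10\sigma$$
has probability at least $1/2$. It does not involve $w_b$. Given the other coordinates in this event, the inequality $|\alpha+g_2+w_b|\le\sigma$ holds with probability at least $\mathbb P(19\le z\le21)$, where $z$ is standard normal.

When both events occur, shift $w_b$ by $\tau=-(\alpha+g_2+w_b)\in[-\sigma,\sigma]$. Since $|\alpha|\le g_3$, both $(+,+)$ and $(-,-)$ then attain the maximum in (5.11). So the subdifferential contains vectors with $p_a=1$ and with $p_a=-1$. By its convexity, $P(w)=[-1,1]$. Assertion (ii) follows with $\varepsilon_0=\frac12\mathbb P(19\le z\le21)$. □

## 6 Illustrative Examples

The first example shows that Theorem 4 has no pointwise version.

*Example 1* Take $|S|$ independent stores. Each has $x_0=0$, $x_{k+1}=u_k+w_k$, $u_k\in[-1,1]$, and cost
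$$\sum_{k<N}|x_k-u_k|+|x_N|.$$
For one store, $V(0)=0$ and $V(w)\ge|\sum_kw_k|$. Hence $(q,\dots,q)\in\partial V(0)$ for every $q\in[-1,1]$.

Let $I,J$ contain all coordinates of $w_0,w_\ell$. Then $P(0)=[-1,1]^{|S|}$ for every lag $\ell<N$. In contrast, (5.1) gives $F(I,J)\le e^{-c|S|\ell/\kappa}$.

The second example shows that convexity cannot be replaced by the lower regularity used in the nonconvex part of [1].

*Example 2* Take one store, with the same dynamics and the cost
$$\sum_{k<N}|\sin\pi(x_k-u_k)|+|\sin\pi x_N|.$$
Each term is Lipschitz. It is also lower regular, being the maximum of two smooth functions.

The function $|\sin\pi t|$ is subadditive, and the controls can make every $x_k-u_k$ an integer. Therefore $V(w)=|\sin\pi\sum_kw_k|$. Define $P(w)$ with the limiting subdifferential, taking $I,J$ to be the first and last coordinates. Then $P(w)=[-\pi,\pi]$ whenever $\sum_kw_k$ is within $\sigma$ of an integer. The probability of this event tends to $\min\{1,2\sigma\}$ as $N\to\infty$, although the effective resistance tends to infinity.

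## 7 Concluding Remarks

Under (A1)–(A3), the expected response of the shadow prices is bounded in terms of an electrical quantity of the graph, independently of the smoothness and curvature of the costs. Across a time lag $\ell$, the number of independently responding prices is $O(|S|/\ell)$. This order is attained on planar grids for weak noise. Uniform decay of a single price response holds in space–time dimension two at every noise level, and fails in dimension three for weak noise.

Three questions remain open. We do not claim that the power law (5.2) is optimal; the results of [6] suggest that the true decay on a line may be faster. The data in Theorem 5 vary in space and time and depend on the lag, so problems with homogeneous data may behave better. Finally, our estimates concern $m$ prescribed parameters, and we have not obtained a bound that is uniform over all changes of the data outside a region.

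## References

1. An, D.T.V., Huong, V.T., Xu, H.K.: Differential stability of discrete optimal control problems with possibly nondifferentiable costs. Manuscript
2. Chieu, N.H., Yao, J.-C.: Subgradients of the optimal value function in a parametric discrete optimal control problem. J. Ind. Manag. Optim. **6**, 401–410 (2010)
3. Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. **34**, 251–270 (1973)
4. Dacorogna, B.: Direct Methods in the Calculus of Variations, 2nd edn. Springer, New York (2008)
5. Dario, P., Harel, M., Peled, R.: Quantitative disorder effects in low-dimensional spin systems. Comm. Math. Phys. **405** (2024)
6. Ding, J., Xia, J.: Exponential decay of correlations in the two-dimensional random field Ising model. Invent. Math. **224**, 999–1045 (2021)
7. Ding, J., Zhuang, Z.: Long range order for random field Ising and Potts models. Comm. Pure Appl. Math. **77**, 37–51 (2024)
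8. Fisher, D.S., Fröhlich, J., Spencer, T.: The Ising model in a random magnetic field. J. Stat. Phys. **34**, 863–870 (1984)
9. Gamarnik, D., Goldberg, D.A., Weber, T.: Correlation decay in random decision networks. Math. Oper. Res. **39**, 229–261 (2014)
10. Huang, P.C., Song, Z.: Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems. arXiv:2606.17762 (2026)
11. Imbrie, J.Z.: The ground state of the three-dimensional random-field Ising model. Comm. Math. Phys. **98**, 145–176 (1985)
12. Iturriaga, R., Khanin, K., Zhang, K.: Exponential convergence of solutions for random Hamilton–Jacobi equations. arXiv:1703.10218 (2017)
13. Kien, B.T., Liou, Y.C., Wong, N.-C., Yao, J.-C.: Subgradients of value functions in parametric dynamic programming. European J. Oper. Res. **193**, 12–22 (2009)
14. Kunz, H., Souillard, B.: Sur le spectre des opérateurs aux différences finies aléatoires. Comm. Math. Phys. **78**, 201–246 (1980)
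15. Lin, Y., Hu, Y., Qu, G., Li, T., Wierman, A.: Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312 (2022)
16. Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press, New York (2016)
17. McBryan, O.A., Spencer, T.: On the decay of correlations in SO(n)-symmetric ferromagnets. Comm. Math. Phys. **53**, 299–302 (1977)
18. Na, S., Anitescu, M.: Exponential decay in the sensitivity analysis of nonlinear dynamic programming. SIAM J. Optim. **30**, 1527–1554 (2020)
19. Pfister, C.-E.: On the symmetry of the Gibbs states in two dimensional lattice systems. Comm. Math. Phys. **79**, 181–188 (1981)
20. Rebeschini, P., Tatikonda, S.: Locality in network optimization. arXiv:1509.06246 (2015)
21. Shin, S., Anitescu, M., Zavala, V.M.: Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim. **32**, 1156–1183 (2022)
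22. Timár, Á.: Boundary-connectivity via graph theory. Proc. Amer. Math. Soc. **141**, 475–480 (2013)
23. Toan, N.T., Yao, J.-C.: Mordukhovich subgradients of the value function to a parametric discrete optimal control problem. J. Global Optim. **58**, 595–612 (2014)
24. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
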